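# Instability of the $K$-Means Algorithm under a Change of One Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Rakhlin and Caponnetto proved that, for bounded i.i.d. data, the exact minimizer of the $K$-means objective is stable when $o(\sqrt n)$ of the $n$ samples are changed. We ask how much of this survives for the $K$-means *algorithm*, run to termination from fixed initial centers. For $K=2$ and a positive density on a compact interval, the guarantee carries over. In the plane it fails already for one sample. We construct a smooth positive density on a rectangle, and an open set of initial pairs of centers, for which redrawing a single sample changes the cost of the output by a constant, with probability bounded away from zero for all large $n$. The distribution does not depend on $n$. Its objective has a unique minimizer, so exact minimization is stable even when all the data are redrawn. The example contains a segment of fixed points of the population iteration. When this segment is replaced by a single quadratic tangency, $O(n^{1/4})$ adversarial changes have the same effect, again with probability bounded away from zero.

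## 1 Introduction

A clustering of a large random sample should not depend on any one observation. For exact minimizers of the $K$-means objective on bounded data, Rakhlin and Caponnetto [1], building on [2], proved much more. Changing $o(\sqrt n)$ samples has a vanishing effect on the loss function of the minimizer, and also on its centers when the density is bounded below. If the population minimizer is unique, the entire sample may be redrawn. Further results on the stability of exact minimizers appear in [3, 4, 5].

In practice one runs Lloyd's alternating procedure [6], which [1] explicitly leaves aside. There is reason to expect that the guarantee extends to it. Each iteration only computes averages, and these fluctuate on the scale $n^{-1/2}$. One sample moves them by $O(1/n)$, so it should tip a decision between two local minima with probability about $n^{-1/2}$.

The closest work on the algorithm is that of Bubeck et al [7]. They study the population iteration for Gaussian mixtures on the line, and the instability they find comes from varying the initialization. Lu and Zhou [8] and Patel et al [9] prove recovery guarantees for separated sub-Gaussian mixtures with a good initialization, in the latter case under perturbations of the data. Yoshida and Ito [10] bound the average sensitivity of randomized clustering methods to deletions. Lederman et al [11] exhibit a failure of Lloyd's algorithm caused by high dimension. We know of no earlier example in which the distribution, the dimension and the initial centers are all fixed and the algorithm is unstable under $o(\sqrt n)$ changes.

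We show that the expectation above is correct for two centers and a positive density on a compact interval (Theorem 6.1), and wrong in the plane. For a specially constructed smooth positive density and an open set of initial pairs, *one* redrawn sample changes the output by a constant with constant probability (Theorem 5.1). Thus, under the assumptions of [1], no positive number of changes is safe for the algorithm.

The mechanism is as follows. The boundary between the clusters must cross a stretch on which the population iteration stands still. Sampling error pushes it across in about $\sqrt n$ steps of length about $n^{-1/2}$. One sample alters each step by about $1/n$, which adds up to a constant fraction of a step. Beyond the stretch the steps have constant length again, so this fraction becomes a constant displacement. It decides whether the boundary lands on a certain narrow strip or jumps over it.

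Dependence on a passage time modulo one is familiar from saddle-node bifurcations of smooth maps [12, 13], and we borrow that idea. Intervals of fixed points are also known to occur, for instance for Student's $t_2$ law [14]. The difficulty here is that the empirical iteration is discontinuous. On the slow stretch, the points lying between two nearby boundaries perturb each step by about $n^{-3/4}$, far more than the effect we want to detect. We show by a martingale argument that these perturbations cancel.

## 2 Preliminaries

Throughout, $K=2$, the set $\mathcal Z$ is compact and convex, and $S=(Z_1,\dots,Z_n)$ is drawn i.i.d. from a distribution $P$ on $\mathcal Z$. We write $Pf=\int f\,dP$, denote the empirical measure by $P_S$, and let $\mu_S=P_Sz$ be the sample mean. For a pair of centers $A=(a_-,a_+)$, let $h_A(z)=\min_\pm\|z-a_\pm\|^2$.

Starting from a pair $A_0$, the algorithm assigns each point to the nearer center, with ties going to $a_+$, and replaces each center by the mean of its cluster. The center of an empty cluster stays in place. The value $P_Sh_A$ strictly decreases whenever a center moves, so the algorithm terminates. We denote its output by $A(S)$, and the population cost of the output by $w(S)=Ph_{A(S)}$.

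If $d_H$ is the Hausdorff distance, then
$$|Ph_A-Ph_B|\le\|h_A-h_B\|_{L_1(P)}\le2\operatorname{diam}(\mathcal Z)\,d_H(A,B).\tag{1}$$
Hence instability of $w$ implies instability of both the functions and the centers.

In the plane we follow the bisector of the centers. For $y=(x,\lambda)$ let $L(y)=\{z:z_1<x+\lambda z_2\}$, and let $\zeta(z)=(1,z_1,z_2)$. If the left cluster has moments $G=(G_0,G_1,G_2)$ and the overall mean is $\mu$, the new centers are
$$a_-=\frac{(G_1,G_2)}{G_0},\qquad a_+=\frac{\mu-(G_1,G_2)}{1-G_0}.$$
With $d=a_+-a_-$ and $d_1>0$, their bisector is
$$\Psi(G,\mu)=\left(\frac{a_{-,1}+a_{+,1}}2+\frac{a_{+,2}^2-a_{-,2}^2}{2d_1},\ -\frac{d_2}{d_1}\right).\tag{2}$$
One iteration is therefore $y\mapsto\Psi(P_S\zeta1_{L(y)},\mu_S)$. Its population version is $\Phi(y)=\Psi(P\zeta1_{L(y)},Pz)$.

We use two standard facts.

**Uniform convergence.** Half-planes $L$ form a VC class, so $\mathbb E\sup_L\|(P_S-P)\zeta1_L\|\le C/\sqrt n$ [15, Theorem 2.14.1]. Together with the covering bound [1, Lemma 3.1], this gives
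$$\operatorname{dev}(S):=\sup_L\|(P_S-P)\zeta1_L\|+\sup_{A\in\mathcal Z^2}|(P_S-P)h_A|\xrightarrow{P}0.$$
Changing $k$ points within $\mathcal Z$ changes $\operatorname{dev}(S)$ by $O(k/n)$.

**Local limit theorem** [16, Theorem 19.1]. For i.i.d. vectors with a bounded density and finite second moments, the density of the standardized sum converges uniformly to the Gaussian density.

## 3 A Distribution with a Bottleneck

We first prescribe how far a vertical boundary moves in one step. Set $\gamma=10^{-3}$.

**Definition 3.1.** *A speed profile is a function $v\in C^\infty(\mathbb R)$ with $|v'|\le1/2$ such that*

- *$v=\gamma$ on $[0,2\gamma]\cup[12\gamma,20\gamma]$;*
- *on $[2\gamma,12\gamma]$, $v$ is first nonincreasing and then nondecreasing, with minimum $0$;*
- *$v>0$ on $[20\gamma,25\gamma)$, $v(25\gamma)=0$ and $v'(25\gamma)<0$.*

*The zero set of $v$ in $[2\gamma,12\gamma]$ is called the bottleneck.*

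The bottleneck can be chosen to be an interval of length $\gamma$, or a single zero of any given even order.

For a density $g$ on the line, let $p(x)$ be the mass to the left of $x$. Let $c_-(x)$ and $c_+(x)$ be the conditional means to the left and to the right of $x$.

**Lemma 3.1.** *For every speed profile there is a positive $C^\infty$ density $g$ on $[-2,2]$ such that, on $[0,30\gamma]$,*
$$\frac{c_-(x)+c_+(x)}2=x+v(x),\qquad g\le1,\qquad|p-\tfrac12|\le0.1,\qquad|c_\pm\mp1|\le0.1.$$

*Proof.* Solve
$$p'=g,\qquad c_-'=g\,\frac{x-c_-}p,\qquad c_+'=g\,\frac{c_+-x}{1-p},\qquad\text{where }g=\frac{2(1+v')}{\frac{x-c_-}p+\frac{c_+-x}{1-p}},$$
with $p(0)=1/2$ and $c_\pm(0)=\gamma\pm1$. While $x\in[-\gamma,31\gamma]$ and the stated bounds on $p$ and $c_\pm$ hold, the denominator exceeds $3$. Then $0<g\le1$, $c_\pm'>0$ and $c_-'+c_+'=2(1+v')\le3$. Hence the solution exists and obeys the bounds on this whole interval, and $(c_-+c_+)/2=x+v$.

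Extend $g$ from $[0,30\gamma]$ to $[-2,2]$ so that the left part has mass $1/2$ and mean $c_-(0)$, and the right part has mass $1-p(30\gamma)$ and mean $c_+(30\gamma)$. To do this, take a smooth positive extension of very small additional mass and add one smooth bump on each side. Since $(pc_-)'=xg$ and $((1-p)c_+)'=-xg$, the functions $p,c_\pm$ are the mass and the conditional means of the extended density. $\square$

We now add the second coordinate. Let $\chi$ be an even smooth density supported in $[-0.1,0.1]$. Choose smooth functions $\varphi_1,\varphi_2$ with values in $[0,1]$, supported in $(17\gamma,17.25\gamma)$ and $(17.25\gamma,17.5\gamma)$ respectively, such that $\int\varphi_1g=q>0$ and $\int\varphi_2g=2q$. On $\mathcal Z=[-2,2]\times[-2H,2H]$, let $P$ have the density
$$g(z_1)\Big[(1-\beta)\big\{(1-\varphi_1-\varphi_2)\chi(z_2)+\varphi_1\chi(z_2-H)+\varphi_2\chi(z_2+H/2)\big\}+\frac\beta{4H}\Big],$$
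where $\varphi_i=\varphi_i(z_1)$. This density is smooth and positive on $\mathcal Z$, and $Pz_2=0$.

Outside the strip $17\gamma\le z_1\le17.5\gamma$, the conditional law of $z_2$ is symmetric. Call its variance $\sigma^2$. We take $H\ge4/q$ large, and then $\beta\in(0,1/2]$ small, so that $\sigma^2\le1/50$ and the next Lemma applies.

**Lemma 3.2.** *For $H$ large and then $\beta$ small, $A\mapsto Ph_A$ has a unique minimizer, up to the order of the centers.*

*Proof.* First let $\beta=0$. The vector $z/H$ is then within $3/H$ of a random vector with law
$$Q=q\,\delta_{(0,1)}+(1-3q)\,\delta_{(0,0)}+2q\,\delta_{(0,-1/2)}.$$
Splitting off the top, middle or bottom atom lowers the one-center cost by $q/(1-q)$, $0$ or $q/(2-4q)$, respectively. Since $q<1/3$, the first split is the unique optimum, and its bisector misses the atoms.

By compactness, the rescaled minimizers for $P$ converge to the minimizer for $Q$ as $H\to\infty$. For large $H$ they therefore all induce the same partition of the support. A minimizer consists of the means of its cells, so it is unique; call it $A^*$. Near $A^*$ the cost is a quadratic with positive definite Hessian.

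The cost under the uniform distribution on $\mathcal Z$ has a Lipschitz gradient near $A^*$, because the two centers are distinct. For small $\beta$, the cost under $P$ is thus strictly convex on a fixed ball around $A^*$. By compactness, this ball contains all minimizers up to order. $\square$

From now on $P$ is fixed. Let $Y=[\gamma/2,29\gamma]\times[-\lambda_*,\lambda_*]$. We take $\lambda_*>0$ so small that the lines in $Y$ cross $\mathcal Z$ within $0<z_1<30\gamma$, and their population clusters have $d_1\ge1$. Then $\Psi$ is smooth near all the corresponding arguments.

For lines that miss the strip, the first two coordinates of $P\zeta1_{L(x,\lambda)}$ are even in $\lambda$, and the third is odd. This also holds to the right of the strip, because the strip contributes zero to the integral of $z_2$. The third coordinate has derivative $g(x)\sigma^2$ at $\lambda=0$. Hence, for $x\in[\gamma,28\gamma]\setminus[17\gamma,17.5\gamma]$,
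$$\Phi(x,0)=(x+v(x),0),\qquad D\Phi(x,0)=\operatorname{diag}\big(1+v'(x),\rho(x)\big),\tag{3}$$
where
$$0<\rho=\frac{g\sigma^2}{p(1-p)(c_+-c_-)}<\frac1{10}.$$

The strip turns half a step of displacement into a different output. Let
$$y^{\rm hit}=(13.25\gamma,0),\qquad y^{\rm miss}=(13.75\gamma,0),\qquad W_0=P\|z-Pz\|^2.$$

**Lemma 3.3.** *There is $\eta>0$ with the following property. Let $S$ be any data set in $\mathcal Z$ with $\operatorname{dev}(S)\le\eta$. If the algorithm visits a bisector within $\eta$ of $y^{\rm hit}$, then $w(S)\le W_0-15$. If it visits one within $\eta$ of $y^{\rm miss}$, then $w(S)\ge W_0-3$.*

*Proof.* On $Y$, the empirical iteration is uniformly within $O(\eta)$ of $\Phi$.

Four steps of $\Phi$ take $y^{\rm hit}$ to $(17.25\gamma,0)$. The left cluster of this line has $G_2=(1-\beta)Hq\ge2$. The means $A$ of the two clusters therefore satisfy
$$Ph_A\le W_0-G_0(1-G_0)\|d\|^2\le W_0-\frac{G_2^2}{G_0(1-G_0)}\le W_0-16.$$
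By continuity, for small $\eta$ the algorithm reaches an empirical cost of at most $W_0-15.5$. The empirical cost never increases, and the first claim follows.

The $\Phi$-orbit of $y^{\rm miss}$ jumps over the strip. By (3) it stays on $\lambda=0$ and converges to $y^*=(25\gamma,0)$, where $\|D\Phi\|<1$. So $\Phi$ maps any sufficiently small ball around $y^*$ into a strictly smaller one. For small $\eta$, the empirical orbit enters such a ball and never leaves it. The centers at the fixed point $y^*$ have cost
$$W_0-p(1-p)(c_+-c_-)^2\ge W_0-2.$$
Choosing the ball small, and then $\eta$ small, gives the second claim. $\square$

## 4 Passage through the Bottleneck

In this section $c$, $C$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $P$. We choose parameters in the following order: $\ell>0$ small, then $\varepsilon>0$ small, then $M$ large, and finally $n$ large. Put
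$$b=\frac M{\sqrt n},\qquad V(x)=v(x)+b,\qquad I=\int_0^{15\gamma}\frac{dx}{V(x)^2}.$$
We may assume $b\le\varepsilon\gamma$. Since $v$ grows at most quadratically away from a zero in the bottleneck,
$$cb^{-3/2}\le I\le Cb^{-2}.$$

Let $\mathcal R=\{z\in\mathcal Z:z_1>1\}$. Let $X$ record which samples fall in $\mathcal R$, together with the positions of all the others. While the bisector is in $Y$, the positions of the points in $\mathcal R$ affect the iteration only through $\mu_S$. We therefore treat the mean as a free parameter.

Call $\mu=Pz+(s,s_2)$ *admissible* if $b\le s\le(1+\varepsilon)b$ and $|s_2|\le\varepsilon^2b$. Fix
$$y_0\in(\gamma,2\gamma)\times(-\varepsilon\gamma,\varepsilon\gamma),\tag{4}$$
and define the *$\mu$-orbit* $y_t=(x_t,\lambda_t)$ by
$$y_{t+1}=\Psi(P_S\zeta1_{L(y_t)},\mu).$$
All estimates below are uniform in $y_0$.

Let $E(y)=(P_S-P)\zeta1_{L(y)}$, and let $\Omega$ be the event $\sup_{y\in Y}\|E(y)\|\le\varepsilon^2b$. This event depends only on $X$, and Markov's inequality gives $\mathbb P(\Omega^c)\le C/(\varepsilon^2M)$.

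**Lemma 4.1.** *Suppose that $\Omega$ holds, $\mu$ is admissible, $\gamma\le x\le15\gamma$ and $|\lambda|\le\varepsilon V(x)$. Then the successor $(x^+,\lambda^+)$ of $y=(x,\lambda)$ satisfies*
$$x^+=x+v(x)+s\kappa(x)+\langle\Gamma(x),E(y)\rangle+O(\varepsilon V(x)^2),\tag{5}$$
*where $\kappa=1/(2(1-p))$ and $\Gamma$ is a smooth function depending only on $P$. Moreover,*
$$|x^+-x-V(x)|\le0.3\,b+V(x)^2,\tag{6}$$
*and $|\lambda^+|\le\varepsilon V(x^+)$.*

*Proof.* Write $V=V(x)$. By the parity noted before (3), the left cluster has moments
$$G=\big(p(x),\,p(x)c_-(x),\,0\big)+E(y)+\big(O(\lambda^2),O(\lambda^2),O(|\lambda|)\big).$$
Thus $a_{\pm,2}=O(\varepsilon V)$, and the second summand in the first coordinate of (2) is $O(\varepsilon^2V^2)$. The first summand equals
$$\Theta(G)+\frac s{2(1-G_0)},\qquad\text{where }\Theta(G)=\frac{G_1}{2G_0}+\frac{Pz_1-G_1}{2(1-G_0)}.$$
At the point $(p,pc_-,0)$, the function $\Theta$ equals $x+v(x)$. Let $\Gamma(x)$ be its gradient there. Taylor's formula gives (5). Since $5/6\le\kappa\le5/4$, inequality (6) follows for small $\varepsilon$.

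Because $b\le V\le2\gamma$ and $|v'|\le1/2$, inequality (6) by itself implies
$$0.69V\le x^+-x\le1.31V,\qquad V/3\le V(u)\le5V/3\quad\text{for }u\in[x,x^+].\tag{7}$$

Finally, compare with the population step from $y$. The quantity $d_2$ changes by $O(\varepsilon^2b)$, and $d_1$ changes by $O(b)$. By (3) and (7),
$$|\lambda^+|\le|\lambda|/5+C\varepsilon^2b\le\varepsilon V/3\le\varepsilon V(x^+).\qquad\square$$

On $\Omega$, an admissible orbit therefore moves to the right until the first time $\tau$ with $x_\tau\ge13\gamma$. By (5), $x_\tau\le14\gamma+O(\varepsilon)$. We define its *phase* by
$$\theta(\mu)=x_\tau/\gamma\pmod 1.$$

The next Lemma is deterministic. It says that a small displacement is carried along in proportion to the local speed.

**Lemma 4.2.** *Suppose that $x_0\in(\gamma,2\gamma)$, that consecutive terms of $x_0,\dots,x_t$ satisfy (6), and that $x_r<13\gamma$ for $r<t$. Put $V_r=V(x_r)$, and let $\alpha_r\in[1/3,2]$ satisfy $\alpha_r=1+v'(x_r)+O(V_r)$. Then*
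$$\prod_{r<t}\alpha_r\asymp V_t,\qquad\sum_{r<t}V_r\le C,\qquad\sum_{r<t}\frac1{V_r}\le CI.$$
*If $x_t\ge13\gamma$, the last sum is also at least $cI$.*

*Proof.* By (7), we have $x_t\le15\gamma$, $\sum V_r\asymp x_t-x_0$ and $\sum1/V_r\asymp\int_{x_0}^{x_t}V^{-2}$. Also $\int_{2\gamma}^{13\gamma}V^{-2}\ge I/2$, because $V$ takes its maximal value on the rest of $[0,15\gamma]$. This proves the claims about the sums.

For the product, write $V_{r+1}-V_r=v'(u_r)(x_{r+1}-x_r)$ with $u_r\in[x_r,x_{r+1}]$. By (6),
$$\frac{V_{r+1}}{V_r}=\alpha_r+O\Big(V_r+|v'(u_r)|\frac b{V_r}\Big).$$
By (7),
$$|v'(u_r)|\frac b{V_r}=\frac{V_{r+1}}{x_{r+1}-x_r}\Big|\frac b{V_{r+1}}-\frac b{V_r}\Big|\le3\Big|\frac b{V_{r+1}}-\frac b{V_r}\Big|.$$
On $[0,15\gamma]$ the function $b/V$ is unimodal with values in $(0,1]$, so its total variation is at most $2$. Both $\alpha_r$ and $V_{r+1}/V_r$ are at least $1/3$. It follows that
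$$\sum_{r<t}\big|\log\alpha_r-\log(V_{r+1}/V_r)\big|\le C.$$
Since $V_0\asymp1$, the proof is complete. $\square$

We can now show that a small increase of the mean advances the phase by a controlled amount, in spite of the discontinuities of the iteration.

**Lemma 4.3.** *There are $c_1,C_1>0$, depending only on $P$, with the following property. Let $\mu,\mu'$ be deterministic and admissible, with $\ell/I\le s'-s\le2\ell/I$. Then on $\Omega$, outside an $X$-measurable event of probability at most $C/(\varepsilon M)^2$, the difference $\theta(\mu')-\theta(\mu)$ is congruent modulo one to a number in $[c_1\ell,C_1\ell]$.*

*Proof.* Let $y_t$ and $y_t'$ be the two orbits. Put
$$V_t=V(x_t),\qquad\delta_t=x_t'-x_t,\qquad\xi_t=x_t-V_t/10,\qquad B_t=\{z:\xi_t\le z_1<x_t+V_t/10\}.$$

*Revealing the sample.* Call a time $t$ *regular* if all earlier times are regular, both orbits are defined at $t$, $x_t<13\gamma$, and:

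- (a) if $t\ge1$, the pair $(x_{t-1},x_t)$ satisfies (6);
- (b) $|\delta_t|\le V_t/20$, $|\lambda_t|\le\varepsilon V_t$ and $|\lambda_t'|\le\varepsilon V(x_t')$;
- (c) $|(P_S-P)\{z_1<\xi_t\}|\le\varepsilon^2b$.

By (b), for small $\varepsilon$ both lines cross $\mathcal Z$ inside the slab $B_t$. By (a) and (7), $B_t$ lies to the right of $B_{t-1}$. There are at most $C/b$ regular times.

We reveal the sample from left to right. Suppose $y_t$ and $y_t'$ are known and all conditions other than (c) hold. We reveal the points with $z_1<\xi_t$ and check (c). If $t$ is regular, we next reveal the points in $B_t$, which determine $y_{t+1}$ and $y_{t+1}'$. We stop at the first time that is not regular.

Let $\mathcal F_t$ be the information available when the regularity of $t$ has been decided. Each threshold is a function of what was revealed before it. Hence, at a regular time and given $\mathcal F_t$, the unrevealed points are i.i.d. with law $P(\cdot\mid z_1\ge\xi_t)$.

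*The martingale.* For regular $t$, let $f_t=\zeta\,(1_{L(y_t')}-1_{L(y_t)})$ and
$$D_t=(P_S-P)f_t=E(y_t')-E(y_t).$$
The function $f_t$ is bounded and vanishes outside $B_t$, and $P(B_t)\le V_t$. Therefore, using (c),
$$\mathbb E[D_t\mid\mathcal F_t]=\Big(\frac{P_S\{z_1\ge\xi_t\}}{P\{z_1\ge\xi_t\}}-1\Big)Pf_t=O(\varepsilon^2bV_t).\tag{8}$$
Put $\omega_t=\langle\Gamma(x_t),D_t-\mathbb E[D_t\mid\mathcal F_t]\rangle$. Conditional independence of the unrevealed points gives $\mathbb E[\omega_t^2\mid\mathcal F_t]\le CV_t/n$.

Let $\alpha_t$ be the divided difference of $x+v(x)+s\kappa(x)$ between $x_t$ and $x_t'$, or its derivative if these points coincide. It is $\mathcal F_t$-measurable and satisfies the hypotheses of Lemma 4.2. With $\Pi_t=\prod_{r<t}\alpha_r$, that Lemma gives $\Pi_{t+1}=\alpha_t\Pi_t\asymp V_t$ at every regular time.

Consequently
$$\mathcal M_t=\sum_{r<t,\ r\text{ regular}}\frac{\omega_r}{\Pi_{r+1}}$$
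is a martingale. The sum of its conditional variances is at most
$$\frac Cn\sum_{r\text{ regular}}\frac1{V_r}\le\frac Cn\Big(I+\frac1b\Big)\le\frac C{nb^2}=\frac C{M^2}.$$
By Doob's inequality, $\sup_t|\mathcal M_t|\le\varepsilon$ outside an event of probability at most $C/(\varepsilon M)^2$. We have not conditioned on $\Omega$ in this argument.

*Comparing the orbits.* Assume now that $\Omega$ holds and $\sup_t|\mathcal M_t|\le\varepsilon$. At a regular time, subtract the two instances of (5). Using (8) and $\langle\Gamma(x_t')-\Gamma(x_t),E(y_t')\rangle=O(\varepsilon V_t^2)$, we obtain
$$\delta_{t+1}=\alpha_t\delta_t+(s'-s)\kappa(x_t')+\omega_t+O(\varepsilon V_t^2).$$
Suppose all times before $t$ are regular. Since $\delta_0=0$, Lemmas 4.1 and 4.2 give
$$\frac{\delta_t}{\Pi_t}=(s'-s)\sum_{r<t}\frac{\kappa(x_r')}{\Pi_{r+1}}+\mathcal M_t+O\Big(\varepsilon\sum_{r<t}V_r\Big).\tag{9}$$
The first term lies in $[0,C\ell]$, and the other two are $O(\varepsilon)$. Thus $|\delta_t|\le C(\ell+\varepsilon)V_t\le V_t/20$. The remaining parts of (a)–(c) follow from $\Omega$ and Lemma 4.1. By induction, every $t<\tau$ is regular.

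At $t=\tau$, the first term of (9) is at least $c\ell$, and $\Pi_\tau\asymp1$. Since $\varepsilon$ is small relative to $\ell$, we get $\delta_\tau\asymp\ell$. In particular, $13\gamma<x_\tau'<14.5\gamma$. In this range steps have length $\gamma+O(\varepsilon)$, so the second orbit first reached $13\gamma$ at time $\tau$ or $\tau-1$. Therefore
$$\theta(\mu')-\theta(\mu)\equiv\delta_\tau/\gamma+O(\varepsilon)\pmod1.\qquad\square$$

It remains to replace the deterministic parameter by the actual sample mean. We generate $S$ from $X$ and an independent i.i.d. sequence $R_1,R_2,\dots$ with law $P(\cdot\mid\mathcal R)$. The first $n_{\mathcal R}$ terms of this sequence fill the places that $X$ assigns to $\mathcal R$. Let $N=\lceil1/(c_1\ell)\rceil$, and let $\eta$ be as in Lemma 3.3.

**Proposition 4.1.** *The parameters $\ell,\varepsilon,M$ and a constant $c_2>0$ can be fixed so that the following holds for all large $n$. Let $\Delta_0=0,\Delta_1,\dots,\Delta_N$ be deterministic vectors of norm at most $n^{-1/2}$, whose successive differences have first coordinates in $[\ell/I,2\ell/I]$. Then, with probability at least $c_2$:*

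- *$\Omega$ holds, $n_{\mathcal R}\ge nP(\mathcal R)/2$, and every $\mu_S+\Delta_j$ is admissible;*
- *among the $(\mu_S+\Delta_j)$-orbits, one has $y_\tau$ within $\eta$ of $y^{\rm hit}$, and another has $y_\tau$ within $\eta$ of $y^{\rm miss}$.*

*For any fixed $k_0$ and large $n$, the same holds conditionally on $R_1,\dots,R_{k_0}$, uniformly in their values.*

*Proof.* For $u\in[0,1]^2$ put $\mu(u)=Pz+(b,0)+u/\sqrt n$. If $M\ge2/\varepsilon^2$, every $\mu(u)+\Delta_j$ is admissible. Take $M$ so large that
$$\frac C{\varepsilon^2M}+\frac{NC}{(\varepsilon M)^2}\le0.1.$$
For each fixed $u$, with probability at least $0.9$ over $X$, the event $\Omega$ holds and the conclusion of Lemma 4.3 holds for all $N$ consecutive pairs. Call such an $X$ *good for $u$*.

For a good $X$, the phases make a full turn of the circle in steps of at most $C_1\ell$. They therefore come within $C_1\ell$ of both $1/4$ and $3/4$. Recall that $13\gamma\le x_\tau\le14\gamma+O(\varepsilon)$ and $|\lambda_\tau|\le\varepsilon$. For small $\ell$ and $\varepsilon$, this gives the required visits.

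Call $X$ *typical* if $n_{\mathcal R}\ge nP(\mathcal R)/2$ and $\|\mathbb E[\mu_S\mid X]-Pz\|\le C/\sqrt n$. By Chebyshev's inequality, this has probability at least $0.9$ for a suitable $C$ and large $n$.

Given a typical $X$ and $R_1,\dots,R_{k_0}$, the vector $n\mu_S$ is a constant plus a sum of $n_{\mathcal R}-k_0\asymp n$ i.i.d. vectors with a bounded density. Its mean is within $C\sqrt n+O(k_0)$ of $nPz$. By the local limit theorem, the vector $u$ defined by $\mu_S=\mu(u)$ has conditional density at least some $c(M)>0$ on $[0,1]^2$.

Since $X$ is independent of the $R_i$, Fubini's theorem bounds the desired probability from below by
$$c(M)\int_{[0,1]^2}\mathbb P(X\text{ is typical and good for }u)\,du\ge0.8\,c(M).\qquad\square$$

## 5 Instability in the Plane

Let $\mathcal U$ be the set of pairs $(a_-,a_+)$ in the interior of $\mathcal Z^2$ with $a_{-,1}<a_{+,1}$ whose bisector satisfies (4). It is open and nonempty, and it does not depend on $n$.

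If a data set is obtained from $S$ by moving points within $\mathcal R$, and its mean is $\mu$, then the algorithm on that data set follows the $\mu$-orbit for as long as the orbit stays in $Y$. This observation turns Proposition 4.1 into our main result.

**Theorem 5.1.** *There are a distribution $P$ with a positive $C^\infty$ density on a closed rectangle $\mathcal Z\subset\mathbb R^2$, a nonempty open set $\mathcal U\subset\mathcal Z^2$, and constants $c_0>0$ and $n_0$, with the following properties.*

1. *The $2$-means objective $A\mapsto Ph_A$ has a unique minimizer, up to the order of the centers.*
2. *Let $S$ consist of $n\ge n_0$ i.i.d. samples, and let $S'$ be obtained by replacing $Z_1$ with an independent sample from $P$. If the algorithm is run to termination on $S$ and on $S'$ from the same fixed $A_0\in\mathcal U$, then*
$$\mathbb P\big(|w(S)-w(S')|\ge c_0\big)\ge c_0.$$

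*Proof.* Construct $P$ from a profile whose bottleneck is an interval of length $\gamma$. The first claim is Lemma 3.2.

By dominated convergence $b^2I\to\gamma$, so
$$n\ell/I\to\Lambda:=\ell M^2/\gamma.$$
Fix an integer $k\ge4\Lambda$ and put $k_0=kN$. Draw $R_1',\dots,R_{k_0}'$ independently from $P(\cdot\mid\mathcal R)$. When $n_{\mathcal R}\ge k_0$, let $S_i$ be $S$ with $R_1,\dots,R_i$ replaced by $R_1',\dots,R_i'$.

With a probability $\pi>0$ that does not depend on $n$, every $R_i'-R_i$ has first coordinate in $[1.25\Lambda/k,\,1.75\Lambda/k]$. Condition on such values. For large $n$, the vectors
$$\Delta_j=\frac1n\sum_{i\le jk}(R_i'-R_i)$$
satisfy the hypotheses of Proposition 4.1, and $S_{jk}$ has mean $\mu_S+\Delta_j$. Also, $\max_i\operatorname{dev}(S_i)\le\eta$ with probability tending to one.

By Proposition 4.1 and Lemma 3.3, with probability at least $\pi c_2/2$ we have $n_{\mathcal R}\ge nP(\mathcal R)/2$, and two of the values $w(S_{jk})$ differ by at least $12$. On this event,
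$$\sum_{i<k_0}|w(S_{i+1})-w(S_i)|\ge12.$$
The function $w$ is symmetric in the samples. Given $X$, all terms of the sum therefore have the same expectation $e(X)$, and
$$\mathbb E\big[e(X)\,1\{n_{\mathcal R}\ge nP(\mathcal R)/2\}\big]\ge6\pi c_2/k_0.$$

By symmetry again, we may form $S'$ by redrawing a uniformly random sample instead of $Z_1$. Given $X$, the old point and its replacement both lie in $\mathcal R$ with probability $(n_{\mathcal R}/n)P(\mathcal R)$. In that case the conditional expectation of $|w(S)-w(S')|$ is $e(X)$. Hence
$$\mathbb E|w(S)-w(S')|\ge3P(\mathcal R)^2\pi c_2/k_0.$$
The right-hand side does not depend on $n$ or $A_0$. Since $0\le w\le\operatorname{diam}(\mathcal Z)^2$, the second claim follows. $\square$

By (1), neither $\|h_{A(S)}-h_{A(S')}\|_{L_1(P)}$ nor the distance between the centers tends to zero in probability. For the same $P$, exact minimizers computed on two independent samples converge to each other [1, Proposition 4.1].

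Because $\mathcal U$ is open, a random start does not remove the instability. The Theorem holds, with a smaller constant, when the common initial pair is drawn independently of the data from any positive density on $\mathcal Z^2$.

An interval of fixed points is not needed to go below $\sqrt n$. A single degenerate fixed point suffices, and a quadratic tangency already gives the exponent $1/4$.

**Theorem 5.2.** *Let $\nu\ge1$ be an integer. Construct $P$ from a profile whose bottleneck is a single zero of order exactly $2\nu$. There are $c_0,C_0>0$ such that, for every $A_0\in\mathcal U$ and all large $n$, the following holds with probability at least $c_0$. Some data set $T\in\mathcal Z^n$, differing from $S$ in at most $C_0n^{1/(4\nu)}$ points, satisfies $|w(S)-w(T)|\ge6$.*

*Proof.* Here $I\asymp b^{-2+1/(2\nu)}$. Since $M$ is fixed, $n/I$ is of order $n^{1/(4\nu)}$. For large $n$, Proposition 4.1 applies to $\Delta_j=(j\ell/I,0)$.

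With probability tending to one, a constant fraction of the samples satisfy $1<z_1<3/2$. Each shift $\Delta_j$ of the mean can then be produced by moving $\lceil2nN\ell/I\rceil$ of these points to the right, each by at most $1/2$. The moved points stay in $\mathcal R$. With probability tending to one, all the resulting data sets have deviation at most $\eta$.

By Lemma 3.3, with probability at least $c_2/2$ two of them have output costs differing by at least $12$. One of these two costs differs from $w(S)$ by at least $6$. $\square$

## 6 Stability on the Line

The second coordinate was used to make the output depend on the phase. With two centers on the line this cannot be done, because the iteration preserves order. The guarantee of [1] then extends to the algorithm.

**Theorem 6.1.** *Let $P$ have a positive density on $\mathcal Z=[0,1]$, fix initial centers $a_-<a_+$ in $\mathcal Z$, and let $k_n=o(\sqrt n)$. Then*
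$$\sup_Td_H(A(S),A(T))\xrightarrow{P}0,$$
*where $T\in\mathcal Z^n$ ranges over the data sets differing from $S$ in at most $k_n$ points.*

*Proof.* Let $F=(c_-+c_+)/2$, and let $F_S$ be its empirical version. The algorithm iterates the nondecreasing map $F_S$ from $x_0=(a_-+a_+)/2$ and stops at a fixed point $x_\infty(S)$.

The values of $F_S$ lie in $[\mu_S/2,(1+\mu_S)/2]$. So there is a compact interval $J\subset(0,1)$ containing $x_0$ such that, with probability tending to one, $F_S$ and all the $F_T$ are defined on $J$, map $J$ into itself, and satisfy
$$\sup_J|F_S-F_T|\le Ck_n/n=o(n^{-1/2}).\tag{10}$$

Uniformly on $J$, we have $F_S(x)-F(x)=(P_S-P)\psi_x+o_P(n^{-1/2})$, where
$$\psi_x(z)=\frac{(z-c_-(x))1\{z<x\}}{2p(x)}+\frac{(z-c_+(x))1\{z\ge x\}}{2(1-p(x))}.$$
These functions form a Donsker class. Thus $\sqrt n(F_S-F)$ converges weakly in $\ell^\infty(J)$ to a tight Gaussian process $\mathbb G$. The convergence holds jointly with that of the standardized sample mean to a standard normal variable $\xi$.

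The covariance of $\psi_x(z)$ and $z$ is half the sum of the conditional variances on the two sides of $x$. It is continuous and positive on $J$. Hence $\mathbb G=m\xi+\mathbb G^\perp$, where $\mathbb G^\perp$ is independent of $\xi$ and the function $m$ satisfies $m\ge m_0>0$.

Fix a closed interval $J'\subseteq J$. For any bounded function $f$, the quantity $\inf_{J'}(f+\mathbb G)$ increases in $\xi$ with slope at least $m_0$. Therefore
$$\mathbb P\big(|\inf\nolimits_{J'}(f+\mathbb G)|\le t\big)\le t/m_0.$$
Weak convergence to a tight limit is uniform over functionals with bounded supremum and Lipschitz norms [15, Section 1.12]. We may therefore take $f(x)=\sqrt n(F(x)-x)$ and conclude that
$$\limsup_n\mathbb P\big(\sqrt n\,|\inf\nolimits_{J'}(F_S(x)-x)|\le t\big)\le2t/m_0\qquad\text{for all }t>0.$$
By (10), with probability tending to one, the infima of $F_S(x)-x$ and of all $F_T(x)-x$ over $J'$ are nonzero and have the same sign. The same argument applies to suprema.

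Now fix $a\in J$ with $a\ge x_0$, and take $J'=[x_0,a]$. If the infimum is positive, the iterates increase and $x_\infty>a$. If it is negative, some $x\in J'$ is mapped below itself, and monotonicity keeps all iterates at or below $x$. So, with probability tending to one, $a$ does not lie strictly between $x_\infty(S)$ and any $x_\infty(T)$. For $a\le x_0$, the supremum over $[a,x_0]$ gives the same conclusion.

Applying this to arbitrarily fine finite grids shows that $\sup_T|x_\infty(S)-x_\infty(T)|\to0$ in probability. The output centers are uniformly within $o_P(1)$ of $c_\pm(x_\infty)$, and $c_\pm$ are uniformly continuous on $J$. $\square$

## 7 Conclusions

For two centers and positive densities on compact convex domains, the $o(\sqrt n)$ guarantee of [1] passes from exact minimizers to the $K$-means algorithm in dimension one. In dimension two it can fail for a single redrawn sample. Smoothness, a density bounded below and a unique minimizer do not prevent this, even together. A stability theorem for the algorithm therefore needs some further assumption, such as one on the fixed points that the iteration meets on its way.

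Our distributions are specially constructed, the constants are small, and the argument uses the fact that the algorithm runs to termination. We do not know whether the exponents in Theorem 5.2 are sharp, or whether Theorem 6.1 holds for $K\ge3$.
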